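\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\F}{{\cal F}}
\newcommand{\B}{{\bf B}}
\newcommand{\J}{{\bf J}}
\begin{document}

\title{Bayes-optimal performance in spaces that\\ contain their own center of mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which priors the normalized Bayes estimate of a symmetry
breaking vector has the same distribution of components as the vector
itself. For one component, the question is when the posterior mean under
Gaussian noise is distributed as a multiple of the signal. The Gaussian
(spherical) prior has this property and the binary prior does not. We prove
that the Gaussian is the only solution at small Gibbs overlap, and that
other solutions branch off from it exactly at an explicit sequence of
overlaps $1/3,\ 0.558,\ 0.672,\ldots$ Further solutions approach the binary
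prior as the overlap tends to one. For Gaussian patterns with one direction
of enhanced variance, a prior close to a branch point and the matching
load, the ground state of a quadratic potential on the space of the prior
is Bayes-optimal.
\end{abstract}

Solvable models of learning show how much is lost when an estimator must be
of the same kind as the object it estimates. In the unsupervised learning
of a direction with a spherical prior nothing is lost. The normalized
center of mass of the Gibbs ensemble lies on the sphere, and replica
calculations indicate that its performance can be reached at the minimum of
a suitable potential~\cite{sphere}. Copelli, Van den Broeck and
Opper~\cite{CVO} found that both properties fail for a binary prior. The
center of mass is not binary and, apart from a special case, their optimal
potential misses even the best binary vector. In this paper we ask whether
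the sphere is the only space that contains its own center of mass. It is
not. We locate all the points at which other such spaces emerge from the
sphere, construct examples close to the hypercube, and exhibit
non-spherical spaces on which a potential is Bayes-optimal at a suitable
load.

The setting is that of~\cite{CVO} with a general prior. One observes
$p=\alpha N$ patterns, which are normal in all directions orthogonal to an
unknown vector $\B$. The $N$ components of $\B$ are drawn independently
from a distribution $P$ with mean zero and variance one. In the cavity
description the patterns act on a component $B$ through a field $y$, and
the corresponding component of the center of mass is $m(y)/F(x)$, where
\begin{equation}\label{channel}
y=xB+z,\qquad m(y)=\av{B\,|\,y},\qquad F(x)=\av{m^2}^{1/2}.
\end{equation}
Here $z$ is an independent standard normal variable, with law ${\cal D}z$.
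The Bayes and Gibbs overlaps obey $R_B=\sqrt{R_G}=F(x)$ and $x=\F(R_B)$,
where $\F$ depends on the pattern distribution~\cite{CVO}. We use this
description only as motivation. Results (I)--(III) below are statements
about eq.~\ref{channel}, and (IV) is proved directly in $N$ dimensions.

The space $\Omega$ associated with $P$ consists of the permutations of a
fixed vector of norm $\sqrt N$ whose histogram tends to $P$. Gaussian and
binary priors give the typical points of the sphere and of the hypercube.
The point of $\Omega$ closest to the center of mass is found by
sorting~\cite{Freirich}, which generalizes clipping. Their overlap is
\begin{equation}\label{Gamma}
\Gamma(x)=\max\av{J\,m(y)}/F(x),
\end{equation}
the maximum being over random variables $J$ with law $P$. The best vector
in $\Omega$ thus has performance $F\Gamma$. We call $P$ {\em closed at
overlap} $R_G=c^2$ if $\Gamma(x)=1$ and $F(x)=c$ for some $x>0$, that is,
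if
\begin{equation}\label{closed}
m(y)\ \mbox{has the same law as}\ cB .
\end{equation}
Necessarily $0<c<1$. The Gaussian is closed at every overlap. No bounded
prior is closed, since $m(y)$ tends to the ends of the support as
$y\to\pm\infty$.

It is classical that a linear $m$ forces $P$ to be
Gaussian~\cite{Diaconis}, and linearity has since been studied for other
loss functions~\cite{Barnes}. The law of $m(y)$ was computed in~\cite{CVO}
for the binary prior and in~\cite{Dytso} in general. Binary vectors
constrained only by their overlaps have a binary center of
mass~\cite{Ising}, but this does not carry over to learning problems. We
know of no earlier study of eq.~\ref{closed}.

Put $b=(1-c^2)/c^2$ and
\begin{equation}\label{mu}
\mu_j(c)=c^j(1+bj)=jc^{j-2}-(j-1)c^j .
\end{equation}
For $k\ge3$, the function $\mu_k$ rises from $0$ to a single maximum and
then falls to $\mu_k(1)=1$. Hence $\mu_k(c)=1$ has exactly one root
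$c=\sqrt{R_k}$ in $(0,1)$, and $\mu_k'>0$ there. At this root $\mu_j>1$ for
$0<j<k$ and $\mu_j<1$ for $j>k$, because $\ln\mu_j$ is strictly concave in
$j$. One finds
\[
R_4=\frac13,\qquad R_6=\frac{1+\sqrt{21}}{10},\qquad R_8\simeq0.672 .
\]
Our central result is the following.

\medskip\noindent
(I) {\em Let $0<R<1$. There is a sequence of non-Gaussian closed priors
converging weakly to the Gaussian, with overlaps tending to $R$, if and
only if $R=R_k$ for an even $k\ge4$. For each such $k$, every overlap
$R_G>R_k$ close enough to $R_k$ has an even non-Gaussian closed prior, and
these priors can be chosen to tend to the Gaussian as $R_G\to R_k$. For
$k=4$ they satisfy, in this limit,}
\begin{equation}\label{kurt}
\av{B^4}-3\simeq-\frac{27}{4}\left(R_G-\frac13\right).
\end{equation}

We begin with a bound valid for every closed prior. Throughout, $C$ and
$\gamma$ are positive constants that may change from line to line. Set
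\[
X=\sqrt b\,xB,\qquad \omega=cX+\sqrt{1-c^2}\,z,\qquad
X'=\av{X\,|\,\omega}/c .
\]
Since $\omega$ is a multiple of $y$, eq.~\ref{closed} says that $X'$ has
the law of $X$. Differentiating the density $\varrho$ of $\omega$ with
respect to ${\cal D}z$ gives
\begin{equation}\label{w}
X'=\omega+w,\qquad w=b\,\varrho'(\omega)/\varrho(\omega).
\end{equation}
We claim that
\begin{equation}\label{subg}
K(u)\equiv\ln\av{e^{uX}}\le u^2/2\qquad\mbox{for all real }u .
\end{equation}

Write $X=cX'+(1-c)Q$, where $(1-c)Q=\sqrt b\,(\av{z|\omega}-z)$. For a
convex Lipschitz function $\varphi$, convexity and the equality of laws
give $\av{\varphi(X)}\le\av{\varphi(Q)}$. By monotone convergence this
extends to exponentials, so that $\sigma=\sup_{u\ne0}2K(u)/u^2$ is finite.
Now tilt the measure by $\exp(u\omega/c-K(u)-bu^2/2)$. The tilted means of
$X'$ and $\omega/c$ are $K'(u)/c$ and $K'(u)+bu$. Jensen's inequality for
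$\av{e^{uX'/c}}$ under the tilted measure yields
\begin{equation}\label{jensen}
K(u/c)\ge K(u)+b\,uK'(u)-b\,u^2/2 .
\end{equation}
On each half line, $2K/u^2$ is a bounded smooth function of $\ln|u|$. It
therefore has a maximizing sequence along which its derivative tends to
zero, which means $2K/u^2\to\sigma$ and $K'/u\to\sigma$. Dividing
eq.~\ref{jensen} by $u^2$, one obtains
$\sigma(1+b)/2\ge\sigma/2+b\sigma-b/2$, or $\sigma\le1$. This proves
eq.~\ref{subg}. The same bound follows for $\omega$. In particular
$\av{e^{aX^2}}$ and $\av{e^{a\omega^2}}$ are at most $(1-2a)^{-1/2}$ for
$0\le a<1/2$, and each moment of $w$ is bounded by a universal constant.

Let $H_j$ be the orthonormal Hermite polynomials and $a_j=\av{H_j(X)}$, so
that $a_1=0$. Mehler's formula gives $\varrho=\sum_jc^ja_jH_j$. Hence
$\av{H_j(\omega)}=c^ja_j$ and $\av{wH_j'(\omega)}=bjc^ja_j$, and
eq.~\ref{w} leads to the exact relations
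\begin{equation}\label{modes}
(1-\mu_j)\,a_j=\av{w^2\int_0^1dt\,(1-t)\,H_j''(\omega+tw)} .
\end{equation}
Consider non-Gaussian closed priors for which $X$ tends in law to a
standard normal variable and $c\to c_\infty\in[0,1)$. This covers the
sequences in (I). For these, $x$ is bounded because
$bx^2=\av{X^2}\le1$. Along a subsequence with $x\to x_\infty$, pointwise
convergence of $m$ and uniform integrability of $B^2$ give
$c_\infty^2=x_\infty^2/(1+x_\infty^2)$, whence $bx^2\to1$.

Choose $s_1<s_2<1$ and $2<r<q<4$ with $c_\infty\sqrt{q-1}<s_1$. Mehler's
formula on the diagonal and hypercontractivity~\cite{Janson} give
\begin{equation}\label{herm}
|H_j(u)|\le Cs_2^{-j}e^{au^2},\qquad \|H_j\|_q\le(q-1)^{j/2},
\end{equation}
where $a=s_2^2/(2+2s_2^2)<1/4$ and the norm refers to ${\cal D}z$. The
number $\epsilon=\sum_{j\ge2}s_1^j|a_j|$ is positive, and it tends to zero
by dominated convergence. Since $H_j'=\sqrt jH_{j-1}$ and
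$bc^j\le c^{j-2}$, one has
\[
\|\varrho-1\|_q+\|b\varrho'\|_q\le C\epsilon .
\]
The event $\varrho(\omega)\ge1/2$ thus contributes at most $C\epsilon^r$ to
$\av{|w|^r}$. Its complement has probability at most $C\epsilon^q$, and by
H\"older's inequality it also contributes at most $C\epsilon^r$.

By eq.~\ref{herm}, the right hand side of eq.~\ref{modes} is bounded in
modulus by $Cjs_2^{-j}\langle w^2(e^{a\omega^2}+e^{aX'^2})\rangle$. We
split off a factor $|w|^{r/2}$ and apply the Schwarz inequality. The other
factor is bounded in mean square because $2a<1/2$. Summing over $j$,
\begin{equation}\label{small}
\sum_{j\ge2}s_1^j\,|1-\mu_j|\,|a_j|\le C\epsilon^{r/2}=o(\epsilon).
\end{equation}
The numbers $|1-\mu_j|$ stay uniformly away from zero, except for the one
index $k\ge3$, if any, with $c_\infty^2=R_k$. Eq.~\ref{small} shows that
this index must exist, and that $\sum_{j\ge2,\,j\ne k}s_1^j|a_j|=o(|a_k|)$.
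Then eq.~\ref{subg} at $u=\pm1$ reads
\[
0\ge\av{e^{\pm X-1/2}}-1=(\pm1)^ka_k/\sqrt{k!}+o(|a_k|).
\]
Hence $k$ is even and eventually $a_k<0$, which proves the ``only if'' part
of (I). Note that a linearized analysis would also allow odd $k$.

The side on which the solutions lie follows as well. The variables $w/a_k$
have bounded $r$th moments, and $w/a_k-bc^kH_k'(\omega)\to0$ in
probability. Therefore eq.~\ref{modes} gives
\begin{equation}\label{side}
1-\mu_k\simeq\frac{a_k}{2}\,(bc^k)^2\int{\cal D}z\,H_k''H_k'^2 .
\end{equation}
The integral is a positive multiple of
$\int{\cal D}z\,H_{k-2}H_{k-1}^2>0$, so eventually $R_G>R_k$. For $k=4$ it
equals $12\sqrt{24}$, while $bc^4\to2/9$, $\mu_4-1\simeq2(R_G-1/3)$ and
$\av{B^4}-3\simeq\sqrt{24}\,a_4$. This is eq.~\ref{kurt}.

We now construct the solutions. The bifurcation resembles that of Dyson's
hierarchical model~\cite{Dyson}, and we borrow from~\cite{GK} the idea of
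combining analyticity at small fields with crude bounds at large fields.
Our small parameter is the variance $\Delta$ of the noise, in units in
which the prior departs from a Gaussian at distances of order one. For an
even function $L$ and a number $c$, define
\begin{align}
S(y,h)&=\frac{hL'(y)}{c}-\frac{L'(y)^2}{2c^2}+L(y)-\frac{y^2}{2},
\label{S}\\
(T_\Delta L)(h)&=\Delta\ln\int dy\,e^{S(y,h)/\Delta}
-\Delta\ln\int dy\,e^{S(y,0)/\Delta}.\label{T}
\end{align}
The function $T_\Delta L$ is even and convex. Suppose that $T_\Delta L=L$.
Draw $Y$ with density proportional to $e^{(L(y)-y^2/2)/\Delta}$ and put
$Z=L'(Y)/c$. Then $\av{e^{(hZ-Z^2/2)/\Delta}}\propto e^{L(h)/\Delta}$. It
follows that $Z+\sqrt\Delta\,z$ has the law of $Y$, and that the posterior
mean of $Z$ is the function $L'$ of this observation. The normalized law of
$Z$ is therefore closed at overlap $c^2$. It is not Gaussian unless $L$ is
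quadratic.

Fix an even $k\ge4$ and let $c_*=\sqrt{R_k}$. At $c=c_*$ and $\Delta\to0$
the problem reduces to
\begin{equation}\label{W}
W(v/c_*)=W(v)+\tfrac12W'(v)^2 .
\end{equation}
Inserting an even series $W=bv^2/2+\sum_{n\ge k}W_nv^n$, one obtains
\[
(1-\mu_n)W_n=\frac{c_*^n}{2}\sum_{i+j=n+2,\ i,j\ge k}ij\,W_iW_j .
\]
We may choose $W_k=1$, since $\mu_k=1$. The later coefficients are then
determined, and satisfy $0\le W_n\le C\sum_{i+j=n+2}W_iW_j$. Comparison
with the Catalan recursion shows that the radius of convergence is
positive. Eq.~\ref{W} multiplies it by $1/c_*$, so $W$ is entire.

Let $L_*$ be the Legendre transform of $v^2/2+W(v)$. It is real analytic,
with $L_*=c_*^2y^2/2-c_*^{2k}y^k+\cdots$. For $y>0$ its derivative is
concave, and is $o(y)$ at infinity. By eq.~\ref{W}, the function $S_*$
belonging to $(L_*,c_*)$ equals $hv-v^2/2-W(v)$ at $v=L_*'(y)/c_*$. It is
thus unimodal in $y$, with maximum $L_*(h)$ at the point $y_*$ given by
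$L_*'(y_*)=c_*L_*'(h)$. By concavity,
\begin{equation}\label{ystar}
|y_*(h)|\le c_*|h| .
\end{equation}

To show that this solution survives for $\Delta>0$, let
$\kappa=c_*^{1/4}$ and $\beta=1/200$, and take $A$ with
$L_*'(A)+1\le\beta^2A$. Small numbers $d$, $\delta$ and $\Delta_0$ will be
chosen in this order, and $0<\Delta\le\Delta_0$. Write $\Diamond(d)$ for
the complex domain $|{\rm Re}\,y|+|{\rm Im}\,y|<d$. Let ${\cal C}$ be the
convex set of even functions $L$ on $\mathbb R\cup\Diamond(d)$ with the
following properties. On $\Diamond(d)$, $L=\sum_{n\ge2}\ell_ny^n$ near
zero, $L$ is bounded and holomorphic, and $\ell_k=-c_*^{2k}$. On
$\mathbb R$, $L$ is real, $L+y^2$ is convex and
$|L'(y)|\le\beta\max(|y|,A)$. Let ${\cal U}$ be the set of pairs
$(L,c)\in{\cal C}\times\mathbb R$ with
\begin{equation}\label{U}
|c-c_*|+\sup_{\Diamond(d)\cup[-A/\kappa,A/\kappa]}|L-L_*|\le\delta .
\end{equation}

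On ${\cal U}$, convexity of $L+y^2$ gives $L'-L_*'=O(\sqrt\delta)$ on
$[-A,A]$. Hence $|L'(y)|\le\beta^2A+\beta|y|$ on $\mathbb R$. Using
$c>1/2$ and writing $M=\max(|h|,A)$, we get for real arguments
\begin{align}
|S-S_*|&\le C\sqrt\delta &&(|y|\le A,\ |h|\le2A),\label{near}\\
S&\le20\beta^2M^2-y^2/4 &&(\mbox{all }y,h).\label{far}
\end{align}
In particular $S\le-y^2/8$ when $|y|\ge A$ and $|h|\le2A$.

Next take complex $h\in\Diamond(d/\kappa)$ and $y$ in the closure of
$\Diamond(\kappa d)$. By Cauchy's estimates, $(\partial_yS+y-c_*h)/d$ and
$\partial_y^2S+1$ are as small as we wish. As
$c_*h\in\Diamond(\kappa^3d)$, Rouch\'e's theorem gives a unique saddle
point $y_0(h)$. It is holomorphic in $h$ and lies in $\Diamond(\kappa^2d)$.
Deform the interval $[-\kappa d,\kappa d]$ into the two segments that join
its ends to $y_0$. Their slopes are at most $\kappa<1$ in modulus, so that
on them
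\[
{\rm Re}\,S(y,h)\le{\rm Re}\,S(y_0,h)-\gamma|y-y_0|^2 .
\]
For real $y$ one has ${\rm Re}\,S(y,h)=S(y,{\rm Re}\,h)$. By
eqs.~\ref{ystar} and~\ref{near} and the unimodality of $S_*$, its values on
$\kappa d\le|y|\le A$ exceed the larger of those at $\pm\kappa d$ by at
most $C\sqrt\delta$. This range is thus exponentially negligible, and so is
$|y|\ge A$. Laplace's method gives, uniformly on ${\cal U}$,
\begin{equation}\label{laplace}
\int dy\,e^{S(y,h)/\Delta}\simeq
\sqrt{\frac{2\pi\Delta}{-\partial_y^2S(y_0,h)}}\;e^{S(y_0,h)/\Delta}.
\end{equation}
So $T_\Delta L$ is holomorphic on the larger domain $\Diamond(d/\kappa)$,
where it converges uniformly to $(T_0L)(h)\equiv S(y_0(h),h)$. At $c=c_*$
one has $T_0L_*=L_*$. On the real axis eqs.~\ref{far} and~\ref{laplace}
give $0\le T_\Delta L\le21\beta^2M^2$, and then convexity gives
\begin{equation}\label{slope}
|(T_\Delta L)'(h)|\le(T_\Delta L)(2M)/M\le\beta M/2 .
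\end{equation}

The coefficient of $h^n$ in $T_0L$ is a smooth function of
$c,\ell_2,\ldots,\ell_n$. When $\ell_2=c^2/2$, the quadratic part of $S$ is
$chy-y^2/2$, so that $y_0=ch+O(h^3)$ and $T_0$ preserves $\ell_2$. A
variation of $L$ by $y^n$ then changes the saddle point value, to leading
order, by
\begin{equation}\label{triang}
(nc^{n-2}-nc^n+c^n)h^n=\mu_nh^n .
\end{equation}
For $n\ge4$ the coefficient of $h^n$ is therefore $\mu_n\ell_n$ plus a
function of $c,\ell_4,\ldots,\ell_{n-2}$ that vanishes when these $\ell_j$
do. Let $G_\Delta$ be the vector of coefficients of $h^2,h^4,\ldots,h^k$ in
$T_\Delta L-L$. Its limit $G_0$ depends only on
$u=(c,\ell_2,\ldots,\ell_{k-2})$, and vanishes at the value $u_*$ belonging
to $(L_*,c_*)$. In the coordinates
$(\ell_2-c^2/2,\ell_4,\ldots,\ell_{k-2},c)$ its Jacobian at $u_*$ is
triangular, with diagonal $\mu_2-1,\ldots,\mu_{k-2}-1,\mu_k'\ell_k$. Hence
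$\Lambda=G_0'(u_*)$ is invertible.

We map $(L,c)\in{\cal U}$ to the pair $(\tilde L,\tilde c)$ given by
\begin{equation}\label{map}
\tilde u=u-\Lambda^{-1}G_\Delta,\qquad
\tilde L(y)=(T_\Delta L)(y)+\sum_{j=1}^{k/2}t_j\sin^{2j}y .
\end{equation}
The $t_j$ are chosen so that $\tilde L$ has the coefficients listed in
$\tilde u$ and the prescribed $\ell_k$. They are linear in $G_\Delta$,
hence small, and eq.~\ref{slope} shows that $\tilde L\in{\cal C}$. A fixed
point has $G_\Delta=0$ and $t_j=0$, so it solves $T_\Delta L=L$.

In the norm $\sup_{\Diamond(d)}|L|+\sup_{\mathbb R}|L|/(1+y^4)$, the images
for all $\Delta\le\Delta_0$ lie in one compact set, by the theorems of
Montel and Arzel\`a--Ascoli. The map is continuous in $(L,c,\Delta)$ by
dominated convergence. Compose it with the retraction onto ${\cal U}$ along
segments ending at $(L_*,c_*)$. Schauder's theorem then provides a solution
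of
\begin{equation}\label{tau}
(L,c)=\tau\,(\tilde L,\tilde c)+(1-\tau)\,(L_*,c_*),\qquad0<\tau\le1,
\end{equation}
in which $\tau=1$ unless equality holds in eq.~\ref{U}. By Browder's
theorem~\cite{Browder}, for each $0<\Delta_1<\Delta_0$ a connected set of
such solutions joins $\Delta=\Delta_1$ to $\Delta=\Delta_0$.

Let $(L,c,\tau)$ be a limit of solutions as $\Delta\to0$. Then
\[
u-u_*=\tau\left[u-u_*-\Lambda^{-1}G_0(u)\right]=O(|u-u_*|^2),
\]
which for small $\delta$ forces $u=u_*$ and $t_j\to0$. Thus
$L=\tau T_0L+(1-\tau)L_*$ on $\Diamond(d)$. If the series of $L$ and $L_*$
first differed at an order $n>k$, eq.~\ref{triang} would give
$\tau\mu_n=1$, which is impossible. Hence $L=L_*$ on $\Diamond(d)$.

This equality spreads along the real axis. Suppose it holds on $[-D,D]$,
with $d\le D\le A$, and let $|h|\le D/\kappa$. By eq.~\ref{ystar},
$|y_*(h)|\le\kappa^3D$. By compactness, $S_*(y,h)\le L_*(h)-\gamma$ for
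$\kappa D\le|y|\le A$, with $\gamma$ independent of $D$ and $\delta$. For
small $\delta$, eqs.~\ref{near} and~\ref{far} show that only
$|y|\le\kappa D$ contributes to eq.~\ref{T}. There $S\to S_*$ uniformly
along the sequence, so the value of eq.~\ref{T} tends to $L_*(h)$. By
eq.~\ref{tau}, $L=L_*$ on $[-D/\kappa,D/\kappa]$. Finitely many steps cover
$[-A/\kappa,A/\kappa]$.

The left hand side of eq.~\ref{U} therefore tends to zero with $\Delta$.
For small $\Delta_0$ every solution has $\tau=1$ and yields an even closed
prior, which is non-Gaussian because $\ell_k\ne0$. On ${\cal U}$ one has
$L-y^2/2\le-\gamma y^2$ and $|L'|\le C|y|$. Hence $Y/\sqrt\Delta$ and
$Z/\sqrt\Delta$ converge, with all moments, to nondegenerate normal
variables. By eq.~\ref{side}, after decreasing $\Delta_0$, all solutions
have $c>c_*$. Those with $\Delta\ge\Delta_1$ form a compact set, on which
$c-c_*$ is bounded away from zero. By connectedness every $c$ slightly
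above $c_*$ occurs, and $c\to c_*$ forces $\Delta\to0$. This completes the
proof of (I).

In the regime of poor performance, closeness to the Gaussian need not be
assumed.

\medskip\noindent
(II) {\em There is $R_0>0$ such that every prior which is closed at an
overlap $R_G<R_0$ is Gaussian.}
\medskip

Suppose that there are non-Gaussian closed priors with $c\to0$, so that
$x^2\le1/b=O(c^2)$. By Jensen's inequality, the denominator
$\int dP(B)\,e^{xBy-x^2B^2/2}$ of $m(y)$ is at least $e^{-x^2/2}$. We
expand the numerator in Hermite polynomials, and use
$\av{B^{n+1}}^2\le\av{B^{2n}}$ and eq.~\ref{subg}:
\[
c^2\le e^{x^2/2}\sum_{n\ge1}\frac{x^{2n}\av{B^{n+1}}^2}{n!}
\le e^{x^2/2}\av{e^{X^2/b}-1}=c^2\av{X^2}+O(c^4).
\]
Thus $\av{X^2}\to1$. Eq.~\ref{modes} for $j=2$ reads
$\av{w^2}=(1-c^2)(1-\av{X^2})$. By eq.~\ref{w}, $X$ tends to a standard
normal variable. This contradicts eq.~\ref{small} with $c_\infty=0$, and
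(II) follows.

In the opposite regime $R_G\to1$, a slightly blurred hypercube is closed.

\medskip\noindent
(III) {\em For every sufficiently large $x$ there is an even prior
satisfying eq.~\ref{closed}. These priors tend to the binary prior as
$x\to\infty$.}
\medskip

Put $s=x^2$ and consider the odd nondecreasing functions $f$ which satisfy,
for $h\ge0$,
\begin{equation}\label{class}
(1-s^{-2})(1-e^{-h/4})\le f(h)\le
\begin{cases}1+s^{-2},&h\le1000s,\\ h/(100s),&h>1000s.\end{cases}
\end{equation}
They form a compact convex subset of $L^1(e^{-|h|}dh)$. Given $f$, draw $h$
with density proportional to $\exp(\int_0^hf-h^2/2s)$ and set
$B=f(h)/\av{f^2}^{1/2}$. Let $\nu$ be the law of $B$ multiplied by
$e^{s(1-B^2)/2}$, and define
\[
D(u)=\int d\nu\,\cosh(uB),\qquad\tilde f=D'/D .
\]
The map $f\mapsto\tilde f$ is continuous, and $\tilde f$ is odd and
increasing. As before, a fixed point gives eq.~\ref{closed}, with
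$m(y)=f(xy)$. By Schauder's theorem it suffices to check eq.~\ref{class}
for $\tilde f$.

Up to $1000s$, the density of $|h|$ is within constant factors of
$s^{-1/2}e^{-(|h|-s)^2/2s}$. Beyond, it is at most $Ce^{-s/2-0.49h^2/s}$.
The range $s/10\le|h|\le1000s$ thus carries all but an exponentially small
part of the probability and of $\av{f^2}$. In this range
$|B|=1+O(s^{-2})$, which gives the binary limit. Moreover $|B|-1$ has mean
$O(s^{-4})$ there, because $\av{B^2}=1$, and the factor defining $\nu$ is
$1+O(1/s)$.

For $|h|<s/10$, the density of $\nu$ in the variable $h$ is at most
$Cs^{-1/2}e^{|h|-sB^2/2}$. The part with $|B|>1/2$ is exponentially small.
The part with $|B|\le1/2$ has $|h|\le3$ and $|B|\ge|h|/8$, so its mass is
$O(1/s)$. For $|h|>1000s$ one has $|B|\le|h|/(50s)$. The contribution of
this last range to $\int d\nu\,(1+B^2)e^{u|B|}$ is exponentially small if
$0\le u\le1000s$, and is at most $Ce^{u^2/(2500s)}$ for any $u$.

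Now $D-D'=\int d\nu\,[e^{-u|B|}+(1-|B|)\sinh(u|B|)]$. Adding up the three
ranges, one finds for $0\le u\le1000s$
\[
\tilde f(u)=(1+O(1/s))\tanh u,\qquad 1-\tilde f(u)=O(e^{-u/2}+s^{-3}).
\]
The first estimate gives the lower bound in eq.~\ref{class} for bounded
$u$, since $\tanh u\ge1-e^{-u}$. The second, together with monotonicity,
gives the rest of the lower bound and the first upper bound. Finally,
$-C\le\ln D(u)\le2u+u^2/(2500s)+C$. For $u>1000s$, convexity of $\ln D$ on
$[u,2u]$ yields $\tilde f(u)\le5+u/(625s)\le u/(100s)$. This proves (III).

It remains to see what closedness does for potentials. For the binary
prior, the equation found in~\cite{CVO} for the optimal potential can be
written $R=(F\Gamma)(\F(R))$. When $\Gamma=1$ this equation is solved by
$R_B$, which suggests that the obstruction disappears. We prove that it
does in a Gaussian scenario~\cite{Gauss}, with patterns
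\begin{equation}\label{gauss}
\boldsymbol\xi^\mu=\sqrt{\theta/N}\;t^\mu\B+{\bf n}^\mu,\qquad
\F^2(R)=\frac{\alpha\theta^2R^2}{1+\theta R^2},
\end{equation}
where the $t^\mu$ and the components of ${\bf n}^\mu$ are independent
standard normal variables. We use the potential $V(\lambda)=-\lambda^2$,
with $\lambda^\mu=\J\cdot\boldsymbol\xi^\mu/\sqrt N$. The energy is then
$-|\Xi\J|^2/N$, where $\Xi$ has the patterns as rows. In contrast
with~\cite{Advani}, no penalty is tailored to the Bayes estimate: this is
maximum likelihood on $\Omega$.

\medskip\noindent
(IV) {\em Fix $\theta>0$ and an even $k\ge4$. Take a prior of the family in
(I), with $R_G=c^2$ close enough to $R_k$, and the load $\alpha$ for which
$\F(c)=x$. As $N\to\infty$, a minimizer $\J$ of the energy on $\Omega$
satisfies $|\J\cdot\B|/N\to c$ in probability. No estimator of norm
$\sqrt N$, in $\Omega$ or not, has $\limsup\av{(\J\cdot\B/N)^2}>c^2$.}
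\medskip

As $R_G\to R_k$, the numbers $x$ and $\alpha$ converge, and each moment of
$B$ stays bounded by eq.~\ref{subg}. The derivative of $F^2$ with respect
to $x^2$ is $\av{{\rm Var}(B|y)^2}$~\cite{Guo}, which converges locally
uniformly to its Gaussian value. Hence $q\mapsto F^2(\F(\sqrt q))$
converges in $C^1[0,1]$ to $\alpha\theta^2q/(1+\theta q+\alpha\theta^2q)$.
This limit is strictly concave, with simple fixed points $0$ and $R_k$.
Close to the branch point the only fixed points are thus $0$ and $c^2$,
both simple, and with a uniform $\gamma$,
\begin{equation}\label{sign}
F(\F(R))-R\ \begin{cases}\ge\gamma R(c-R),&0\le R\le c,\\
<0,&c<R\le1.\end{cases}
\end{equation}

We first bound an arbitrary estimator. Let $I_p$ be the relative entropy of
$p$ patterns with respect to pure noise, and
$\psi(q)=[\theta q-\ln(1+\theta q)]/2$. Theorem~1 of~\cite{Miolane} states
that
\[
\frac{I_p}{N}\to\max_q\left[\frac12\int_0^{\hat q}ds\,F^2(\sqrt s)
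-\frac{q\hat q}{2}+\alpha\psi(q)\right],\qquad
\hat q=2\alpha\psi'(q)=\F^2(\sqrt q),
\]
where $q$ runs over the fixed points. By eq.~\ref{sign} the bracket
increases on $[0,c^2]$, so the positive fixed point is selected, also for
nearby loads. By stationarity, the derivative of the limit with respect to
$\alpha$ is $\psi(c^2)$. The increments $I_{p+1}-I_p$ are nondecreasing, by
exchangeability and convexity, so their upper limit is at most $\psi(c^2)$.
On the other hand, if an estimator has mean squared overlap $q$, the
projection of a new pattern on it has second moment $1+\theta q$. This
forces $I_{p+1}-I_p\ge\psi(q)$, and the second claim follows.

For the ground state we match a Gaussian comparison bound with a message
passing construction, as in~\cite{match}. Let
$\Psi(x')=\max\av{J(x'B+z)}$, over $J$ with law $P$. The maximizer is an
increasing function of the field, as is $m$, so the convex function $\Psi$
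has derivative $F\Gamma$. Put
\begin{equation}\label{Phi}
\Phi(R)=\sqrt{\alpha(1+\theta R^2)}+\Psi(\F(R))-R\F(R),
\end{equation}
for which $\Phi'(R)=\F'(R)\,[(F\Gamma)(\F(R))-R]$. Write $|\Xi\J|$ as the
maximum of ${\bf e}\cdot\Xi\J$ over unit vectors ${\bf e}$. By the
Sudakov--Fernique inequality~\cite{SF}, the mean of the maximum over any
set of $\J$ does not decrease if the noise term is replaced by
$\sqrt N\,{\bf e}\cdot{\bf g}+{\bf z}\cdot\J$, with independent standard
normal vectors ${\bf g}$ and ${\bf z}$. At overlap $R\ge0$ one has
${\bf z}\cdot\J=(\F(R)\B+{\bf z})\cdot\J-NR\F(R)$. Negative overlaps are
equivalent since $P$ is even. Using finitely many narrow windows of $R$ and
Gaussian concentration, we obtain, with probability tending to one,
\begin{equation}\label{upper}
|\Xi\J|/N\le\Phi(|\J\cdot\B|/N)+o(1)\qquad\mbox{for all }\J\in\Omega .
\end{equation}

The function $\Phi$ has its unique maximum on $[0,1]$ at $c$. It decreases
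beyond $c$ by eq.~\ref{sign}. To treat $R<c$, let $x'$ range over a compact
subset of $(0,\infty)$. At fixed $B$ and $z$, the derivative of $m$ with
respect to $x'$ is the posterior covariance of $B'$ and
$zB'+2x'BB'-x'B'^2$, where $B'$ is a posterior sample. It is bounded in
mean square, and $\Gamma(x)=1$, so $1-\Gamma(x')\le C(x'-x)^2$. Also
$\Gamma(x')\to1$ uniformly as $R_G\to R_k$. Together these give
$1-\Gamma(x')\le o(1)\,|x'-x|$. By eq.~\ref{sign}, for any fixed $\eta>0$
we eventually have $\Phi'(R)\ge\gamma R(c-R)$ on $[\eta,c]$, with $\gamma$
independent of $\eta$. On $[0,\eta]$, $\Phi$ can decrease by at most
$C\eta^2$, which for small $\eta$ is less than its gain on $[\eta,c]$.

To reach the value $\Phi(c)$, put $f=m/c$,
$v=\sqrt{\alpha(1+\theta c^2)}$ and $\chi=\av{zf(y)}$. Since the prior is
closed, $f(y)$ has law $P$ and is the maximizer in $\Psi(x)$. Therefore
$\Phi(c)=v+\chi$. As in~\cite{Bolthausen} we iterate at the fixed point,
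starting from ${\bf y}^0=x\B+{\bf z}$ and ${\bf g}^{-1}=0$:
\begin{equation}\label{amp}
\J^n=f({\bf y}^n),\quad
v\,{\bf g}^n=\frac{\Xi\J^n}{\sqrt N}-\chi\,{\bf g}^{n-1},\quad
{\bf y}^{n+1}=\frac{\Xi^T{\bf g}^n}{\sqrt N}-\frac{\alpha}{v}\,\J^n .
\end{equation}
The use of $\B$ is harmless, as we only need a vector of low energy to
exist. By state evolution~\cite{SE}, the joint histogram of finitely many
${\bf y}^n$ converges, with second moments, to the law of $y_n=xB+z_n$. The
$z_n$ are jointly normal with unit variance and independent of $B$.
Furthermore $|{\bf g}^n|^2/N\to1$ and
${\bf g}^n\cdot{\bf g}^{n-1}/N\to\zeta_n\equiv\av{z_nz_{n+1}}$, where
\[
1-\zeta_{n+1}=\frac{1-\av{f(y_n)f(y_{n+1})}}{1+\theta c^2}
\le\av{f'^2}(1-\zeta_n).
\]
The inequality comes from expanding $f$ in Hermite polynomials of $z$.

Close to the branch point, $\av{f'^2}=x^2\av{{\rm Var}(B|y)^2}/c^2$ is
close to $1-R_k<1$. Hence $\zeta_n\to1$, and $|\Xi\J^n|/N\to v+\chi$ as
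$N\to\infty$ and then $n\to\infty$. The histogram of $\J^n$ tends to $P$,
so $\J^n$ is within $o(\sqrt N)$ of $\Omega$. Since the operator norm of
$\Xi$ is $O(\sqrt N)$, the maximum of $|\Xi\J|/N$ on $\Omega$ is at least
$\Phi(c)-o(1)$. Comparison with eq.~\ref{upper} completes the proof of
(IV).

We conclude that rotation invariance is not needed for a space to contain
its center of mass, nor for a potential on it to be Bayes-optimal. The new
spaces are however tuned: we have shown each to be closed at one overlap,
whereas the sphere is closed at all of them. Two questions are left open.
Results (I) and (II) place the best constant $R_0$ in $(0,1/3]$, and we do
not know whether it equals $1/3$. Nor do we know whether the family that
leaves the sphere at $R_G=1/3$ continues into that of (III). If it does,
closed spaces interpolate all the way from the sphere to the hypercube.

\begin{thebibliography}{99}
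\bibitem{sphere} C. Van den Broeck and P. Reimann, Phys. Rev. Lett. 76
(1996) 2188; A. Buhot and M. B. Gordon, Phys. Rev. E 57 (1998) 3326.
\bibitem{CVO} M. Copelli, C. Van den Broeck and M. Opper, Bayes-optimal
performance in a discrete space, cond-mat/9906356.
\bibitem{Freirich} That the best estimator with a prescribed law is an
optimal transport of the posterior mean is shown in D. Freirich,
T. Michaeli and R. Meir, A theory of the distortion-perception tradeoff in
Wasserstein space, NeurIPS 2021.
\bibitem{Diaconis} P. Diaconis and D. Ylvisaker, Ann. Statist. 7 (1979)
269.
\bibitem{Barnes} L. P. Barnes, A. Dytso, J. Liu and H. V. Poor,
arXiv:2309.09129 and arXiv:2401.16701.
\bibitem{Dytso} A. Dytso, H. V. Poor and S. Shamai, arXiv:2104.01883.
\bibitem{Ising} M. Copelli, M. Bouten, C. Van den Broeck and
B. Van Rompaey, cond-mat/9902102.
\bibitem{Janson} S. Janson, {\em Gaussian Hilbert Spaces}, Cambridge
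University Press, 1997. The diagonal formula is
$\sum_jt^jH_j(u)^2=(1-t^2)^{-1/2}e^{tu^2/(1+t)}$.
\bibitem{Dyson} P. M. Bleher and Ya. G. Sinai, Commun. Math. Phys. 45
(1975) 247; P. Collet and J.-P. Eckmann, Lecture Notes in Physics 74,
Springer, 1978.
\bibitem{GK} K. Gaw\c{e}dzki and A. Kupiainen, Commun. Math. Phys. 89
(1983) 191.
\bibitem{Browder} F. E. Browder, Summa Brasil. Math. 4 (1960) 183. Let a
continuous family of self-maps of a closed convex set in a Banach space be
indexed by a compact interval and have relatively compact range. Then a
connected set of fixed points meets both ends of the interval.
\bibitem{Gauss} M. Copelli and C. Van den Broeck, cond-mat/9910365, treat
the Gaussian scenario for the binary prior.
\bibitem{Advani} M. Advani and S. Ganguli, An equivalence between high
dimensional Bayes optimal inference and M-estimation, NIPS 2016.
\bibitem{Guo} D. Guo, Y. Wu, S. Shamai and S. Verd\'u, IEEE Trans. Inf.
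Theory 57 (2011) 2371.
\bibitem{Miolane} L. Miolane, arXiv:1702.00473. The theorem holds for
nondegenerate priors with finite second moment.
\bibitem{match} A. Montanari and E. Richard, arXiv:1406.4775; M. Vilucchio,
Y. Dandi, M. Pirio Rossignol, C. Gerbelot and F. Krzakala,
arXiv:2502.20003.
\bibitem{SF} R. J. Adler and J. E. Taylor, {\em Random Fields and
Geometry}, Springer, 2007, Theorem 2.2.3. Of two bounded Gaussian processes
with equal means, the one with larger mean square increments has the larger
mean supremum.
\bibitem{Bolthausen} E. Bolthausen, Commun. Math. Phys. 325 (2014) 333.
\bibitem{SE} M. Bayati and A. Montanari, IEEE Trans. Inf. Theory 57 (2011)
764; for joint laws and rank-one signals see O. Y. Feng,
R. Venkataramanan, C. Rush and R. J. Samworth, Found. Trends Mach. Learn.
15 (2022) 335. The theorem requires a Lipschitz $f$. We apply it to $f$
made constant outside a large interval, with $\chi$ replaced at each step
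by the mean derivative, and enlarge the interval after $N\to\infty$. Since
$f$ is continuous and grows at most linearly, the limiting moments at each
fixed $n$ converge to those in the text.
\end{thebibliography}
\end{document}
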